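\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Normalization effects in high dimension:\\ learning curves of shallow networks beyond the kernel limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a shallow network with $N$ hidden units and normalization $1/N^{\gamma}$ that learns a single sigmoidal neuron from Gaussian inputs, with $N$ polynomial in the dimension $d$ and $N^{1-\gamma}$ polynomially larger than $\sqrt d$. We determine its whole learning curve. The test error follows the kernel limit up to an explicit time $T$ and then falls to zero along a logistic profile. The fall is caused by about $N^{\gamma}$ neurons that align with the teacher, while the mean squared displacement of the weights tends to zero. The time $T$ is of order $N^{1-\gamma}(d/\log d)^{\ell/2-1}$, where $\ell$ is the least odd integer with $d^{\ell/2}>N^{1-\gamma}$. Thus the normalization determines an effective information exponent, and the test error is asymptotically monotone in $\gamma$, with gaps of order one. We prove this for the deterministic training flow for all noncritical $\gamma\in[1/2,1)$ in this regime, and for stochastic gradient descent at finite width when $\gamma\ge 39/40$.
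\end{abstract}

\section{Introduction}\label{S:Intro}

The normalization of the output layer determines how a wide neural network learns. With $N$ hidden units, the factor $1/\sqrt N$ leads to a kernel method \cite{NTK}, and the factor $1/N$ leads to a nonlinear evolution of the distribution of the weights \cite{CB,MMN,RVE,SS}. Yu and Spiliopoulos \cite{YS} studied the factors $1/N^{\gamma}$ in between. For a fixed data set and bounded training time, they showed that all $\gamma\in(1/2,1)$ have the same kernel limit, in which the distribution of the weights does not move. In their expansion, $\gamma$ enters only through corrections of order $N^{-j(1-\gamma)}$ and $N^{-(\gamma-1/2)}$.

They also asked how the normalizations compare in test accuracy. In their experiments the accuracy increases with $\gamma$, and on MNIST the gaps widen as $N$ grows. This suggests an effect of order one, in addition to the vanishing corrections. In this paper we identify such an effect in a standard high-dimensional problem and compute it.

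Let $u\in\mathbb S^{d-1}$ be unknown, let $x_0,x_1,\dots$ be independent $N(0,I_d)$ vectors, and let $y_k=\sigma(u\cdot x_k)$, where $\sigma$ is an odd activation such as $\tanh$. The network is
\begin{equation}\label{eq:net}
g^N_k(x)=\frac1{N^{\gamma}}\sum_{i=1}^N\sigma(W^i_k\cdot x),
\end{equation}
where the $W^i_0$ are independent with the uniform law $\mu_0$ on $\mathbb S^{d-1}$. Since $\sigma$ is odd, this includes fixed output weights $\pm1$, which can be absorbed into the $W^i$. Training is by stochastic gradient descent (SGD) on the sphere, with the learning rate $\alpha^N=N^{-2(1-\gamma)}$ of \cite{YS}:
\begin{equation}\label{eq:sgd}
\widetilde W^i_{k+1}=W^i_k+\frac{\alpha^N}{N^{\gamma}}\big(y_k-g^N_k(x_k)\big)\sigma'(W^i_k\cdot x_k)P_{W^i_k}x_k,
\qquad W^i_{k+1}=\frac{\widetilde W^i_{k+1}}{|\widetilde W^i_{k+1}|},
\end{equation}
where $P_w=I_d-ww^{\top}$. The test error at time $t$ is
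\[
R^N(t)=\E_x\big[(\sigma(u\cdot x)-g^N_{\lfloor Nt\rfloor}(x))^2\big].
\]
We let $d\to\infty$ with $N$ a power of $d$, and address three questions.
\begin{enumerate}
\item For how long does the kernel limit describe the network?
\item Does a network with $\gamma<1$ learn the direction $u$ afterwards, and how?
\item Is the test error monotone in $\gamma$?
\end{enumerate}

One formula answers them. Put $B=N^{1-\gamma}$, let $\ell$ be the least odd integer with $d^{\ell/2}>B$, and let $R^{\rm ker}$ be the test error of the kernel limit, which does not depend on $\gamma$. Under the conditions of Section \ref{S:Main},
\begin{equation}\label{eq:informal}
R^N(t)=\frac{R^{\rm ker}(t)}{\Big(1+B^{\frac{2}{\ell-2}\left(\frac tT-1\right)}\Big)^{2}}+o(1),
\qquad
T\sim\frac{B}{\ell(\ell-2)a_\ell}\Big(\frac{d}{2\log B}\Big)^{\ell/2-1},
\end{equation}
where $a_\ell$ is the squared $\ell$-th Hermite coefficient of $\sigma$.

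The mechanism is as follows. By displacements much smaller than $d^{-1/2}$, the bulk of the neurons fits exactly those degrees $j$ of the target for which $d^{j/2}\ll B$. This removes these degrees from the gradient of every neuron. Each neuron then faces a problem with information exponent $\ell$ in the sense of \cite{BGJ}, although the target has information exponent one. The neurons with the largest initial correlation with $u$ are the first to leave the equator. Each carries weight $N^{-\gamma}$, so the target is fitted once $N^{\gamma}$ of them have reached $u$. The time $T$ is the escape time of the neuron at the upper $1/B$ quantile.

Section \ref{S:Main} contains the assumptions and the theorems. Section \ref{S:Comp} compares them with known results, Section \ref{S:Disc} discusses their consequences, and Section \ref{S:Concl} concludes. The proofs are in the appendix. Appendix \ref{A:prelim} collects estimates on the sphere, Appendix \ref{A:flow} analyzes the deterministic flow, Appendix \ref{A:stab} proves its linear stability, and Appendix \ref{A:sgd} treats SGD.

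\section{Assumptions, notation and main results}\label{S:Main}

Let $a_j=(\E\,\sigma^{(j)}(\mathcal G))^2/j!$, where $\mathcal G\sim N(0,1)$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The function $\sigma$ is odd and smooth, it is bounded together with each of its derivatives, and $a_j>0$ for every odd $j$.
\item We have $N=\lfloor d^{\chi}\rfloor$ with $\chi>0$ and $\gamma\in[1/2,1)$ fixed. The exponent $b=(1-\gamma)\chi$ satisfies $b>1/2$, and $2b$ is not an odd integer.
\end{enumerate}
\end{assumption}

The first part holds for $\tanh$. Indeed, $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,d\omega$, so for odd $j$
\[
|\E\tanh^{(j)}(\mathcal G)|=\int_0^\infty\frac{\omega^je^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega>0 .
\]
Throughout, $B=N^{1-\gamma}\sim d^b$, and $\ell\ge3$ is the odd integer with
\begin{equation}\label{eq:ell}
\ell-2<2b<\ell .
\end{equation}

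Replacing the averages over neurons and samples in \eqref{eq:net}--\eqref{eq:sgd} by expectations, and keeping $B$, gives the \emph{deterministic flow}
\begin{equation}\label{eq:flow}
\bar g_t(x)=B\,\E\,\sigma(w_t\cdot x),\qquad
\frac{dw_t}{dt}=\frac1B\,\E_x\big[(\sigma(u\cdot x)-\bar g_t(x))\sigma'(w_t\cdot x)P_{w_t}x\big],\qquad w_0\sim\mu_0 .
\end{equation}
We write $\bar R(t)$ for the test error of $\bar g_t$. The formal expansion of \eqref{eq:flow} in powers of $1/B$ corresponds to the deterministic part of the expansion in \cite{YS}. Its leading term is the \emph{kernel limit}
\[
\partial_th_t(x)=\E_{x'}\big[(\sigma(u\cdot x')-h_t(x'))A_{x,x'}\big],\qquad
A_{x,x'}=\int\sigma'(w\cdot x)\sigma'(w\cdot x')\,x\cdot P_wx'\,\mu_0(dw),
\]
with $h_0=0$. As we recall in Appendix \ref{A:prelim}, the test error of $h_t$ satisfies, uniformly in $t\geq 0$,
\begin{equation}\label{eq:ker}
R^{\rm ker}(t)=\sum_{j\text{ odd}}a_j\exp\big(-2j\,j!\,a_j\,d^{1-j}t\big)+o(1).
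\end{equation}
So the kernel limit learns degree $j$ at time $d^{j-1}$, and its error stays bounded away from zero up to any fixed power of $d$.

\begin{theorem}\label{thm:flow}
Under Assumption \ref{ass} there are times
\begin{equation}\label{eq:T}
T=(1+o(1))\,\frac{N^{1-\gamma}}{\ell(\ell-2)a_\ell}\left(\frac{d}{2(1-\gamma)\log N}\right)^{\ell/2-1}
\end{equation}
such that, with $\varrho(t)=\big(1+B^{\frac2{\ell-2}(t/T-1)}\big)^{-1}$,
\[
\lim_{d\to\infty}\ \sup_{t\ge0}\big|\bar R(t)-\varrho(t)^2R^{\rm ker}(t)\big|=0 .
\]
\end{theorem}

The next theorem gives the same curve for the algorithm itself, and describes the weights.

\begin{theorem}\label{thm:sgd}
Let Assumption \ref{ass} hold with $\gamma\ge39/40$, that is, $N\ge B^{40}$. Then, in probability as $d\to\infty$,
\[
\sup_{0\le t\le\sqrt N}\big|R^N(t)-\varrho(t)^2R^{\rm ker}(t)\big|\to0 .
\]
Moreover, fix $K<\infty$ and $m\in(0,1)$. For any deterministic times $t=t_d\le T(1+K/\log d)$, in probability,
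\[
\frac{\#\{i:\ u\cdot W^i_{\lfloor Nt\rfloor}\ge m\}}{N^{\gamma}}-\big(1-\varrho(t)\big)\to0,
\qquad
\frac1N\sum_{i=1}^N\big|W^i_{\lfloor Nt\rfloor}-W^i_0\big|^2\to0 .
\]
\end{theorem}

Note that $T=o(B^2)$, so the horizon $\sqrt N$ lies far beyond the transition. We can now compare two normalizations at the same width.

\begin{corollary}\label{cor}
Let $\gamma<\gamma'$ both satisfy Assumption \ref{ass} with the same $\sigma$ and $\chi$, and let $T,T'$ be the corresponding times. Then $T'/T\le d^{-c}$ for some $c>0$ and all large $d$, and
\[
\bar R_{\gamma'}(t)\le\bar R_{\gamma}(t)+o(1)\qquad\text{uniformly in }t\ge0 .
\]
Uniformly in $t\in[2T',T/2]$, we have $\bar R_{\gamma'}(t)=o(1)$ and $\bar R_{\gamma}(t)\ge\sum_{j\ge\ell}a_j-o(1)$, where $\ell$ corresponds to $\gamma$. If $\gamma\ge39/40$, the same statements hold in probability for SGD on $[0,\sqrt N]$.
\end{corollary}

\begin{proof}
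By \eqref{eq:T}, $T=d^{\,b+\ell/2-1+o(1)}$. This exponent is strictly increasing in $b$ and smaller than $\ell-1$. Also $\varrho=1-o(1)$ on $[0,T/2]$ and $\varrho=o(1)$ on $[2T,\infty)$. The claims follow from the two theorems and \eqref{eq:ker}.
\end{proof}

\begin{remark}
The restriction $\gamma\ge39/40$ is used only in Appendix \ref{A:sgd}, and we have not optimized it. We expect Theorem \ref{thm:sgd} to hold for all $\gamma>1/2$, but we do not prove this. The critical values $2b\in\{1,3,5,\dots\}$ and the range $b<1/2$ are not covered. Unlike \cite{YS}, we keep the output weights fixed and the hidden weights on the sphere, as in \cite{Mah,GWB}.
\end{remark}

\section{Comparisons to the kernel and mean field results}\label{S:Comp}

\subsection{The kernel regime}
The factor $B$ is the output scale of lazy training \cite{COB,Geiger}. Boix-Adser\`a and Littwin \cite{BL} proved that the kernel approximation holds for $t=o(B)$, showed that this is optimal over general models, and asked what happens beyond that time. In our model the kernel prediction for the test error remains correct for longer, by a factor of order $(d/\log d)^{\ell/2-1}$, and Theorem \ref{thm:flow} describes how it fails. Staircases of the form \eqref{eq:ker} are known for kernel methods in high dimension \cite{GMMM,GMY}.

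Kumar, Bordelon, Gershman and Pehlevan \cite{Kumar} proposed that a delayed passage from lazy to rich dynamics, controlled by the output scale, explains grokking. Rigorous transitions of this kind are known when weight decay drives them \cite{Lyu,BPD}; see also the discussion in \cite{XVS}. The transition in \eqref{eq:informal} needs no weight decay. Since our samples are fresh, we make no statement about a gap between train and test error.

\subsection{The mean field regime}
For $\gamma=1$ and bounded time, the flow has a dimension-free limit \cite{ABM,BMZ}. In our model the correlation $m=u\cdot w$ then solves $\dot m=(1-m^2)\sum_jja_jm^{j-1}(1-m^j)$ with $m_0=0$, so any fixed accuracy is reached in bounded time. The time scale $d^{k/2-1}$ is familiar for targets whose first nonzero Hermite coefficient has degree $k\geq 3$, and so is the role of the initial correlation in the escape time \cite{BGJ,Ren}. Here that scale arises with $k=\ell$ for a single target, and $\ell$ is selected by the normalization.

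Polynomial-width approximation of mean field flows was proved for logarithmic times in \cite{Mah}, and for polynomial times by Glasgow, Wu and Bruna \cite{GWB}. See \cite{GB,Zhou} for later work with the same normalization. The paper \cite{GWB} is the closest to Theorem \ref{thm:sgd}. We take from it the Duhamel representation by one-neuron Jacobians, and the observation that these Jacobians grow only polynomially when a neuron leaves a degenerate saddle. The additional difficulty here is that the interaction is multiplied by $B$, so the bulk responds to the few escaping neurons with a polynomially large gain. Appendix \ref{A:stab} shows that this feedback is stable.

\section{Further discussion of the theoretical results}\label{S:Disc}

\begin{itemize}
\item The normalizations split into windows, separated by the critical values $\gamma=1-j/(2\chi)$ with $j$ odd. Each time $\gamma$ decreases through one of these values with $j\ge3$, the kernel phase learns one more degree, and feature learning is delayed by a further factor of order $d/\log d$.
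\item The step size of one neuron in \eqref{eq:sgd} is $1/(BN)$. This accounts for the factor $B$ in \eqref{eq:T}, and so for the monotonicity inside a window. The jumps between windows remain when the flows are compared at equal step size per neuron.
\item A distribution of weights that is frozen in the limit, as in \cite{YS}, does not imply kernel behavior on long time scales. In Theorem \ref{thm:sgd} the mean squared displacement vanishes, and yet a fraction $N^{\gamma-1}$ of the neurons learns all degrees $j\ge\ell$ at once.
\item Corollary \ref{cor} is not a variance effect. It already holds for the deterministic flow, so it is separate from the variance reduction found in \cite{YS}. It compares networks of equal width after equally many steps. We do not claim that the number $NT$ of samples is efficient.
\end{itemize}

\section{Conclusions}\label{S:Concl}

We computed the learning curve of a shallow network with normalization $1/N^{\gamma}$ in a high-dimensional teacher--student problem. It is the kernel learning curve multiplied by a squared logistic cutoff, and the cutoff comes polynomially earlier as $\gamma$ increases. In this model, the monotonicity observed in \cite{YS} therefore holds with gaps of order one. Finite width for all $\gamma>1/2$, trained output weights, and targets with several directions remain open.

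\appendix

\section{Preliminary Estimates on the Sphere}\label{A:prelim}

In the appendix, $d$ is large and $L=\log d$. Degrees $i,j$ are odd. The constants $c,C>0$ and the rates in $o(\cdot)$ may depend on $\sigma,\chi,\gamma$ and on the parameter $\eta$ fixed in Appendix \ref{A:flow}. They do not depend on time or on the neuron. The symbols $\nabla,\nabla^2$ denote Riemannian derivatives, and $D$ denotes Euclidean ones. Tensors carry the Euclidean norm. Hessians and Jacobians carry the operator norm.

\subsection{The kernel space}
Let $q(m)=\sum_ja_jm^j$, so that $\E_x[\sigma(w\cdot x)\sigma(w'\cdot x)]=q(w\cdot w')$. Since $q^{(k)}(1)=\E\,\sigma^{(k)}(\mathcal G)^2$, all sums $\sum_jj^ka_j$ are finite. Let $\CH$ be the reproducing kernel Hilbert space of $q(w\cdot w')$ on $\mathbb S^{d-1}$, with norm $\|\cdot\|$ and feature map $\phi$, so that $\ip{\phi(w),f}=f(w)$. The map $\sigma(w\cdot x)\mapsto\phi(w)$ extends to an isometry onto $\CH$. Every $f\in\CH$ can be written as
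\begin{equation}\label{eq:tensor}
f(w)=\sum_j\sqrt{a_j}\,\ip{A_j,w^{\otimes j}}
\end{equation}
with symmetric tensors $A_j$, and $\|f\|^2$ is the minimum of $\sum_j|A_j|^2$ over such representations. The minimizer is linear in $f$. It extends $f$ to the unit ball, with derivatives up to order three bounded by $C\|f\|$.

Let $\CH_j$ be the spherical harmonics of degree $j$, let $\CH_{\ge j}=\bigoplus_{i\ge j}\CH_i$, and let $\Pi_j,\Pi_{\ge j}$ be the orthogonal projections. On $\CH_j$ we have $\|f\|^2_{L^2(\mu_0)}=\nu_j\|f\|^2$. By the Funk--Hecke and Rodrigues formulas \cite{AH}, for fixed $j$,
\[
\nu_j=\frac{\int q^{(j)}(u\cdot w)(1-(u\cdot w)^2)^j\,\mu_0(dw)}{(d-1)(d+1)\cdots(d+2j-3)}\sim j!\,a_jd^{-j},
\qquad \|\Pi_j\phi(u)\|^2=\nu_j\dim\CH_j\to a_j .
\]
The last convergence also holds in $l^1$, because both sides sum to $q(1)$. Green's formula gives
\begin{equation}\label{eq:green}
\int\nabla f\cdot\nabla g\,d\mu_0=\sum_j\lambda_j\ip{\Pi_jf,\Pi_jg},\qquad \lambda_j=j(j+d-2)\nu_j\sim j\,j!\,a_jd^{1-j}.
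\end{equation}
Under the isometry, the residual of the kernel limit starts from $\phi(u)$ and solves $\ip{\dot V,f}=-\int\nabla V\cdot\nabla f\,d\mu_0$. Hence $R^{\rm ker}(t)=\sum_j\|\Pi_j\phi(u)\|^2e^{-2\lambda_jt}$, which gives \eqref{eq:ker}.

\subsection{Bounds on a latitude}
Write $w=\sin\theta\,u+\cos\theta\,v$, with $\theta\in[-\pi/2,\pi/2]$ and $v$ a unit vector orthogonal to $u$. Let $\|\cdot\|_\theta$ be the $L^2$ norm over uniform $v$ at fixed latitude $\theta$, and put
\[
[\theta]=|\theta|+d^{-1/2}.
\]

\begin{lemma}\label{lem:lat}
For fixed $j$, all $f\in\CH_{\ge j}$ and $k=1,2$, we have $\|\nabla^kf\|_\theta\le C[\theta]^{j-k}\|f\|$.
\end{lemma}

\begin{proof}
We use that $|\nabla f|\le|Df|$ and $|\nabla^2f|\le|D^2f|+|Df|$ for any extension of $f$.

First let $f\in\CH_i$ with $i$ fixed. Then $f(w)=\ip{A,w^{\otimes i}}$ with $A$ symmetric and traceless. Since $\|f\|^2_{L^2(\mu_0)}\asymp d^{-i}|A|^2$, we have $|A|\asymp\|f\|$. Let $A(v^{\otimes n})$ denote partial contraction. By the formula for the moments of $v$, $\E|A(v^{\otimes n})|^2$ is $O(d^{-n})$ times a sum over pairings of contractions with $P_u$. As $A$ is traceless, contracting two of its indices with $P_u$ is the same as contracting them with $-u\otimes u$. So each pairing contributes at most $|A|^2$. The same applies to the traceless tensors $A(u^{\otimes n'})$. Expanding $w$ gives $\|A(w^{\otimes n})\|_\theta\le C[\theta]^n|A|$, and therefore
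\begin{equation}\label{eq:fixeddeg}
\|\nabla^kf\|_\theta\le C[\theta]^{i-k}\|f\|,\qquad f\in\CH_i .
\end{equation}

Now let $f\in\CH_{\ge j}$. Split its minimal representation \eqref{eq:tensor} as $f^{\rm head}+f^{\rm tail}$, where the tail contains the tensors of order at least $2j+2$. Let $w,w'$ be independent and uniform on the latitude $\theta$, so that $|w\cdot w'|\le\min(1,\theta^2+|v\cdot v'|)$. Bound the operator norm of the second moment matrix of $w^{\otimes n}$ by its Hilbert--Schmidt norm. For any tensor $A$ and any $n\ge2j$, this gives
\[
\|A(w^{\otimes n})\|_\theta^2\le|A|^2\big(\E(w\cdot w')^{2n}\big)^{1/2}\le|A|^2\big(\E(w\cdot w')^{4j}\big)^{1/2}\le C[\theta]^{2j}|A|^2 .
\]
By the Cauchy--Schwarz inequality, $\|D^kf^{\rm tail}\|_\theta\le C[\theta]^j\|f\|$ for $k=0,1,2$. In particular $\|f^{\rm tail}\|_{L^2(\mu_0)}\le Cd^{-j/2}\|f\|$.

The head is a polynomial of bounded degree with norm at most $\|f\|$. Its components of degree $i\ge j$ are handled by \eqref{eq:fixeddeg}. For $i<j$, the component $\Pi_if^{\rm head}=-\Pi_if^{\rm tail}$ has norm at most $Cd^{(i-j)/2}\|f\|$. We conclude by \eqref{eq:fixeddeg}, since $d^{(i-j)/2}[\theta]^{i-k}\le[\theta]^{j-k}$.
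\end{proof}

A function of $\theta$ alone is called zonal, and primes denote its derivatives in $\theta$. In a frame parallel along a meridian, its Hessian is $\mathrm{diag}(f'',-f'\tan\theta,\dots,-f'\tan\theta)$. A zonal $f\in\CH_{\ge j}$ has $f(0)=0$ and $f'(\pm\pi/2)=0$, so Lemma \ref{lem:lat} gives
\begin{equation}\label{eq:zonal}
|f|\le C[\theta]^j\|f\|,\qquad|f'|\le C[\theta]^{j-1}\cos\theta\,\|f\|,\qquad|f''|\le C[\theta]^{j-2}\|f\| .
\end{equation}

\section{Proof of Theorem \ref{thm:flow}: The Deterministic Flow}\label{A:flow}

\subsection{Evolution of the residual and a priori bounds}
From now on we index everything by the time $s=t/B$. The flow \eqref{eq:flow} becomes
\begin{equation}\label{eq:V}
\dot w_s=\nabla V_s(w_s),\qquad V_s=\phi(u)-B\,\E\phi(w_s),\qquad\ip{\dot V_s,f}=-B\,\E[(\nabla f\cdot\nabla V_s)(w_s)] .
\end{equation}
The vector field is Lipschitz in the position and in the law, so there is a unique global solution. We have $V_0=\phi(u)$, and $\bar R(Bs)=\|V_s\|^2$ is nonincreasing. By uniqueness, $V_s$ is zonal. Thus $v$ is constant along trajectories and independent of the latitude. The latitude solves $\dot\theta_s=V_s'(\theta_s)$, and this flow preserves order.

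Define
\[
\theta_*=\sqrt{\frac{2\log B}{d}},\quad\theta^{\rm act}=L\theta_*,\quad S=\frac{\theta_*^{2-\ell}}{\ell(\ell-2)a_\ell},\quad s_0=\frac Sd,\quad\delta=\frac12\Big(b-\frac\ell2+1\Big)\in\Big(0,\frac12\Big).
\]
Let $\lambda=\min_{j<\ell}\lambda_j\asymp d^{3-\ell}$. By \eqref{eq:ell},
\begin{equation}\label{eq:scales}
B(\theta^{\rm act})^\ell\le d^{-c},\qquad\frac{d^{\ell-2}}B=o(Sd^{-\delta}),\qquad B\lambda s_0\ge d^{c},\qquad d^c\le S\le Bd^{-c}.
\end{equation}

Let $p(\theta)\propto\cos^{d-2}\theta$ be the density of $\theta_0$. Uniformly on $[\theta_*/2,\theta^{\rm act}]$,
\begin{equation}\label{eq:mills}
p(\theta)\sim\sqrt{d/2\pi}\,e^{-d\theta^2/2},\qquad\P(\theta_0\ge\theta)\sim\frac{p(\theta)}{d\cdot\theta}.
\end{equation}
We call a neuron \emph{regular} if $|\theta_0|\le\theta^{\rm act}/2$. The other neurons have probability at most $e^{-cL^3}$. A neuron is \emph{active} at time $s$ if it is regular and $\theta_s\ge\theta^{\rm act}$.

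Put $q_\ell(m)=\sum_{j\ge\ell}a_jm^j$ and $\beta(\theta)=q_\ell'(\sin\theta)\cos\theta$. Then $\beta\asymp\theta^{\ell-1}\cos\theta$. Near zero, $\beta\sim\ell a_\ell\theta^{\ell-1}$ and $\beta'\sim\ell(\ell-1)a_\ell\theta^{\ell-2}$. Since $\beta'(\pi/2)<0$, we can fix $\theta^{\rm arr}\in(\pi/4,\pi/2)$ such that $\beta'<0$ on $[\theta^{\rm arr},\pi/2]$. The first time $s_a$ at which a neuron reaches $\theta^{\rm arr}$ is its \emph{arrival time}.

Let $f_j$ be a unit zonal element of $\CH_j$, and define
\[
M(s)=B\,\P(\theta_s\ge\theta^{\rm arr}),\qquad r=1-M,\qquad U_s=\Pi_{\ge\ell}\big(V_s-r(s)\phi(u)\big),
\]
\[
\xi_j(s)=d^{(\ell-j)/2}\ip{V_s,f_j},\qquad Y=\max_{j<\ell}|\xi_j| .
\]
Fix $\eta\in(0,1/2)$. Let $s_1$ be the largest time in $[0,2S]$ such that, for all $s\le s_1$,
\begin{equation}\label{eq:boot}
M(s)\le1-\eta,\qquad\|U_s\|\le L^{-2},\qquad Y(s)\le1+Y(0)e^{-B\lambda s/2},\qquad\int_0^{s\wedge s_0}Y\le Sd^{-\delta}.
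\end{equation}
These quantities are continuous, and the inequalities are strict at $s=0$. All times below lie in $[0,s_1]$ unless stated otherwise. Since $Y(0)\le Cd^{\ell/2}$, \eqref{eq:scales} gives $Y\le2$ after $s_0$. Hence $\int_0^{s_1}(1+Y)\le CS$.

The function $q_\ell(u\cdot w)$ has $L^2(\mu_0)$ norm $O(d^{-\ell/2})$, so its component of degree $j<\ell$ has norm $O(d^{(j-\ell)/2})$ in $\CH$. Its projection on $\CH_{\ge\ell}$ equals that of $\phi(u)$. Thus $V_s-r\,q_\ell(u\cdot w)$ is the sum of $U_s$ and of components of degrees $j<\ell$ with norms $O((1+Y)d^{(j-\ell)/2})$. By \eqref{eq:zonal},
\begin{equation}\label{eq:force}
|V_s'-r\beta|\le C\mathsf e\,[\theta]^{\ell-1}\cos\theta,\qquad|V_s''-r\beta'|\le C\mathsf e\,[\theta]^{\ell-2},\qquad\mathsf e=\frac1{L^2}+\frac{1+Y(s)}{d[\theta]^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
|\nabla V_s|\le C(1+Y)[\theta]^{\ell-1},\qquad|\nabla^2V_s|\le C(1+Y)[\theta]^{\ell-2}.
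\end{equation}

\subsection{The escaping neurons}
By \eqref{eq:crude}, $[\theta_s]^{2-\ell}$ changes at rate at most $C(1+Y)$. On $[0,s_0]$ its total change is $O(Sd^{-\delta})=o((\theta^{\rm act})^{2-\ell})$. So, for regular neurons and $s\le s_0$,
\begin{equation}\label{eq:layer}
[\theta_s]\sim[\theta_0],\qquad\int_0^{s}(1+Y)(\theta^{\rm act})^{\ell-2}\,ds'=o(1).
\end{equation}
For $s\ge s_0$ and $|\theta|\ge\theta_*/4$ we have $\mathsf e\le C/L$, and hence
\begin{equation}\label{eq:speed}
V_s'(\theta)=(1+O(1/L))\,r(s)\beta(\theta)\ge0 .
\end{equation}
It follows that regular neurons stay above $-\theta^{\rm act}$, and that those with $\theta_0\ge\theta_*/2$ stay above $\theta_*/4$. No neuron is active before $s_0$, and active neurons remain active. By \eqref{eq:force} and \eqref{eq:speed}, there is $c_0>0$ such that
\begin{equation}\label{eq:concave}
\nabla^2V_s\preceq-c_0\qquad\text{on }\{\theta\ge\theta^{\rm arr}\},\quad s\ge s_0 .
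\end{equation}
For a regular neuron with $\theta_0\ge\theta_*/2$, set
\[
\omega_s=\theta_s^{\ell-1}\ \text{ for }s\le s_a,\qquad\omega_s=e^{-c_0(s-s_a)}\ \text{ for }s>s_a .
\]
Since $\frac d{ds}\log\cos\theta_s=-V_s'\tan\theta_s$, \eqref{eq:concave} gives $\cos\theta_s\le\omega_s$ after arrival.

Let $G(\theta)=\int_\theta^{\theta^{\rm arr}}d\vartheta/\beta(\vartheta)$. Then $G(\theta)\sim S(\theta_*/\theta)^{\ell-2}$ uniformly on $(0,\theta^{\rm act}]$. Put $\tau(s)=\int_0^sr$, and let $\mathsf j_{s',s}=\partial\theta_s/\partial\theta_{s'}$ be the derivative of the flow of latitudes.

\begin{lemma}\label{lem:clock}
For regular neurons with $\theta_0\ge\theta_*/2$,
\[
G(\theta_s)=G(\theta_0)-\tau(s)+O(S/L),\qquad\text{and}\qquad\mathsf j_{s',s}\sim\frac{\beta(\theta_s)}{\beta(\theta_{s'})}\quad\text{for }s'\le s\le s_a .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:force}, $\frac d{ds}G(\theta_s)=-r+O(\mathsf e)$, and $\mathsf e\le C(1+Y)/L$ along the trajectory. This gives the first claim. Before arrival,
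\[
\frac d{ds}\log\frac{\mathsf j_{s',s}}{\beta(\theta_s)}=V_s''-\frac{\beta'}{\beta}V_s'=O(\mathsf e\,\theta_s^{\ell-2}).
\]
The integral of this error over $[0,s_0]$ is $o(1)$ by \eqref{eq:layer}. After $s_0$ we change variables by \eqref{eq:speed}, and bound it by
\[
C\int_{\theta_*/4}^{\theta^{\rm arr}}\Big(\frac1{L^2}+\frac{1}{d\cdot\vartheta^2}\Big)\frac{d\vartheta}{\vartheta}\le\frac CL .\qedhere
\]
\end{proof}

The flux of escaping neurons is controlled by the nondecreasing function
\[
\kappa(s)=\frac1S+\sup\big\{Bp(\theta_0)\beta(\theta_0):\ \text{the neuron is active at time }s\big\},\qquad\sup\emptyset=0 .
\]

\begin{lemma}\label{lem:flux}
\begin{enumerate}
\item[(i)] We have $\tau(s)\le(1+o(1))S$ and $\kappa(s)\le CL/S$. Active neurons have $\theta_0>\theta_*/2$.
\item[(ii)] For fixed $\varepsilon\in(0,1)$ and $s\le(1-\varepsilon)S$, we have $\kappa(s)\le2/S$ and $M(s)=o(1)$.
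\item[(iii)] Under $B\,\P$ restricted to regular neurons, $s_a$ has density at most $C\kappa$ on $[0,s_1]$. Moreover, $B\,\E[\omega_s;\text{active}]\le C\kappa(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\hat\theta$ by $B\,\P(\theta_0\ge\hat\theta)=1$. By \eqref{eq:mills}, $\hat\theta\sim\theta_*$ and $Bp(\hat\theta)\beta(\hat\theta)\asymp L/S$. Since $M<1$, the neuron started at $\hat\theta$ has not arrived. Lemma \ref{lem:clock} then gives $\tau(s)\le G(\hat\theta)+CS/L\sim S$.

Consequently the neuron started at $\theta_*/2$ has $G(\theta_s)\ge(1-o(1))S$, so it is not active. By order preservation, active neurons start above it. As $G(\theta^{\rm act})\le CS/L$, they satisfy
\begin{equation}\label{eq:active}
G(\theta_0)\le\tau(s)+CS/L\le G(\hat\theta)+CS/L .
\end{equation}
Since $|G'|\ge cS/\theta_*$ on $(0,\hat\theta]$, this implies $\theta_0\ge\hat\theta-C\theta_*/L$. The function $p\beta$ is decreasing on $[\theta_*/2,\theta^{\rm act}]$, and it changes by a bounded factor on $[\hat\theta-C\theta_*/L,\hat\theta]$. This proves (i).

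If $s\le(1-\varepsilon)S$, the first inequality in \eqref{eq:active} gives $\theta_0\ge(1+c_\varepsilon)\theta_*$. Then (ii) follows from \eqref{eq:mills}.

For (iii), the density of $\theta_s$ at a point $\theta\in[\theta^{\rm act},\theta^{\rm arr}]$ is $Bp(\theta_0)/\mathsf j_{0,s}\le2\kappa(s)/\beta(\theta)$, by Lemma \ref{lem:clock}. Multiplying by the velocity at $\theta^{\rm arr}$ bounds the density of $s_a$. Integrating $\omega_s$ against these two densities gives the last claim.
\end{proof}

\subsection{The bulk}

\begin{lemma}\label{lem:bulk}
There is $c_1\in(0,1/4)$ with the following property. Let $\Omega$ be a set of neurons, determined by $\theta_0$, that contains $\{|\theta_0|\le c_1\theta_*\}$ and consists of regular neurons that are not active at time $s$. Then, for each fixed $k\geq 0$,
\[
\E\Big[\sup_{s'\le s}[\theta_{s'}]^k;\Omega\Big]\le C_kd^{-k/2}.
\]
Moreover, uniformly over unit vectors $f\in\CH_{\ge i}$ and $g\in\CH_{\ge j}$ with $i,j\le\ell$,
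\[
\E[(\nabla f\cdot\nabla g)(w_s);\Omega]=\int\nabla f\cdot\nabla g\,d\mu_0+o\big(d^{1-(i+j)/2}\big).
\]
\end{lemma}

\begin{proof}
The total change of $[\theta_s]^{2-\ell}$ is at most $CS\le C\theta_*^{2-\ell}$. So if $c_1$ is small and $|\theta_0|\le c_1\theta_*$, then $[\theta_{s'}]\asymp[\theta_0]$ at all times, and $|\theta_s-\theta_0|\le CS[\theta_0]^{\ell-1}$. The complementary event has probability at most $d^{-c}$, and $|\theta_{s'}|\le\theta^{\rm act}$ on $\Omega$. Since $\E[\theta_0]^k\le C_kd^{-k/2}$, the first claim follows.

Let $\Theta(\theta)$ be the average of $\nabla f\cdot\nabla g$ over the latitude $\theta$. By Lemma \ref{lem:lat}, $|\Theta|\le C[\theta]^{i+j-2}$ and $|\Theta'|\le C[\theta]^{i+j-3}$. Therefore
\[
\E\big[|\Theta(\theta_s)-\Theta(\theta_0)|;\,|\theta_0|\le c_1\theta_*\big]\le CS\,d^{-(i+j+\ell-4)/2}\le CL^{-1/2}d^{1-(i+j)/2}.
\]
By the Cauchy--Schwarz inequality and the first claim, the complementary event contributes $O(d^{-c}d^{1-(i+j)/2})$ to each of $\E[\Theta(\theta_s);\Omega]$ and $\E\,\Theta(\theta_0)$.
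\end{proof}

\subsection{Closing the a priori bounds}

\begin{lemma}\label{lem:close}
We have $M(s_1)=1-\eta$, $s_1\sim S$ and $\int_0^{s_1}\kappa=o(L)$. For $j<\ell$, uniformly in $s\le s_1$,
\begin{equation}\label{eq:lowdeg}
\ip{V_s,f_j}=e^{-B\lambda_js}\ip{V_0,f_j}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{High degrees.} For a unit zonal $f\in\CH_{\ge\ell}$,
\[
\ip{U_s,f}=B\,\E\big[f(\pi/2)\mathbf 1_{\{\theta_s\ge\theta^{\rm arr}\}}-f(\theta_s)\big].
\]
By \eqref{eq:zonal}, the integrand is $O((\theta^{\rm act})^\ell)$ for inactive regular neurons, $O(\omega_s)$ for active ones, and $O(1)$ for the rest. Hence $\|U_s\|\le d^{-c}$, by \eqref{eq:scales} and Lemma \ref{lem:flux}.

\emph{Low degrees.} Take $f=f_j$ in \eqref{eq:V}, with $j<\ell$. For active neurons $|f_j'V_s'|\le C\omega_s$. So the active and the irregular neurons contribute $O(\kappa)$, which is $o(Bd^{1-(\ell+j)/2})$ by \eqref{eq:scales}. For the other neurons, apply Lemma \ref{lem:bulk} and \eqref{eq:green} to each term of
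\[
V_s=\sum_{i<\ell}d^{(i-\ell)/2}\xi_if_i+\Pi_{\ge\ell}V_s .
\]
After multiplication by $d^{(\ell-j)/2}$, the result is
\begin{equation}\label{eq:xi}
\dot\xi_j=-B\lambda_j(\xi_j+\varepsilon_j),\qquad|\varepsilon_j|\le o(1)(1+Y).
\end{equation}
When $Y\ge1/2$, the upper right derivative of $Y$ is thus at most $-B\lambda Y/2$. So $Y(s)\le\max(1/2,Y(0)e^{-B\lambda s/2})$. Next, \eqref{eq:xi} gives
\[
\int_0^s|\xi_j|\le\frac{|\xi_j(0)|}{B\lambda_j}+o(1)\int_0^s(1+Y).
\]
Summing over $j$ yields $\int_0^{s\wedge s_0}Y\le Cd^{\ell-2}/B+s_0=o(Sd^{-\delta})$.

\emph{The final time.} The last three inequalities in \eqref{eq:boot} are therefore strict at $s_1$. By Lemma \ref{lem:flux}, $r=1-o(1)$ up to time $(1-\varepsilon)S$, and $\tau(s_1)\le(1+o(1))S$. Since $r\ge\eta$, we get $s_1\le(1+\varepsilon/\eta+o(1))S$ for every $\varepsilon>0$. In particular $s_1<2S$, so $M(s_1)=1-\eta$. Lemma \ref{lem:flux}(ii) now gives $s_1\ge(1-\varepsilon)S$. Thus $s_1\sim S$, and $\int_0^{s_1}\kappa\le2+C(\varepsilon+o(1))L$ for every $\varepsilon$.

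\emph{Proof of \eqref{eq:lowdeg}.} Let $k_i(s)=B\lambda_ie^{-B\lambda_is}$, and let $*$ denote convolution on the half line. Put $D_j=d^{(\ell-j)/2}$ and $Q=\sup_{s}\,(k_j*(1+Y))(s)$. For $i\ge j$ we have $|\xi_i|\le CD_j$, because $\|V_s\|\le C$. For $i<j$, \eqref{eq:xi} gives $|\xi_i|\le|\xi_i(0)|e^{-B\lambda_is}+o(1)\,k_i*(1+Y)$. Since convolutions commute,
\[
k_j*|\xi_i|\le\frac{\lambda_j}{\lambda_i}|\xi_i(0)|+o(1)Q\le CD_j+o(1)Q .
\]
Hence $Q\le CD_j$. By \eqref{eq:xi} again, $|\xi_j(s)-e^{-B\lambda_js}\xi_j(0)|\le o(1)Q=o(D_j)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}
By Lemma \ref{lem:close}, uniformly in $s\le s_1$,
\begin{equation}\label{eq:curve}
\bar R(Bs)=\sum_{j<\ell}a_je^{-2B\lambda_js}+r(s)^2\sum_{j\ge\ell}a_j+o(1)=r(s)^2R^{\rm ker}(Bs)+o(1).
\end{equation}
For the second equality, note that $r=1-o(1)$ before $s_0$, that the first sum is $o(1)$ after $s_0$, and that $B\lambda_jS\to0$ for each $j\ge\ell$.

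It remains to identify $r$. The function $M$ is nondecreasing after $s_0$. Suppose $M(s)\ge\eta$, and let $\zeta$ be the initial latitude of the neuron that arrives at time $s$. Then $B\,\P(\theta_0\ge\zeta)=M(s)$, so $\zeta\sim\theta_*$. By Lemma \ref{lem:clock}, \eqref{eq:speed} and \eqref{eq:mills},
\[
\dot M=\frac{Bp(\zeta)V_s'(\theta^{\rm arr})}{\mathsf j_{0,s}}\sim r\,Bp(\zeta)\beta(\zeta)\sim M(1-M)\,d\cdot\theta_*\beta(\theta_*)\sim\frac{2\log B}{(\ell-2)S}\,M(1-M).
\]
Define $T=B\inf\{s:M(s)=1/2\}$, which does not depend on $\eta$. By Lemmas \ref{lem:flux}(ii) and \ref{lem:close}, $T\sim BS$. This is \eqref{eq:T}. Integrating the equation for $\log(M/(1-M))$ gives $r(s)=\varrho(Bs)+o(1)$ whenever $M(s)\ge\eta$. At earlier times, both $r$ and $\varrho$ are at least $1-\eta-o(1)$. Thus
\begin{equation}\label{eq:rrho}
\sup_{s\le s_1}|r(s)-\varrho(Bs)|\le\eta+o(1),\qquad\varrho(Bs_1)=\eta+o(1).
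\end{equation}
For $t\ge Bs_1$, both $\bar R(t)$ and $\varrho(t)^2R^{\rm ker}(t)$ are at most $q(1)\eta^2+o(1)$, by monotonicity. So the supremum in the theorem is at most $2q(1)\eta+o(1)$. Since $\eta$ is arbitrary, the proof is complete.\qed

\section{Linear Stability of the Deterministic Flow}\label{A:stab}

We keep $\eta$ and $s_1$ from Appendix \ref{A:flow}. Let $J_{s',s}$ be the differential, along a trajectory, of the flow of the given field $\nabla V$ from time $s'$ to time $s$. In the parallel frame,
\[
\partial_sJ_{s',s}=\nabla^2V_s(w_s)J_{s',s},\qquad J_{s',s}=\mathrm{diag}\Big(\mathsf j_{s',s},\frac{\cos\theta_s}{\cos\theta_{s'}},\dots,\frac{\cos\theta_s}{\cos\theta_{s'}}\Big).
\]
For a perturbation $h\in L^2([0,s_1];\CH)$ of $V$, not necessarily zonal, define
\begin{equation}\label{eq:K}
\Delta_s=\int_0^sJ_{s',s}\nabla h_{s'}(w_{s'})\,ds',\qquad(\CK h)_s=B\,\E[D\phi(w_s)\Delta_s;\text{regular}].
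\end{equation}
Here $\ip{D\phi(w)\Delta,f}=\nabla f(w)\cdot\Delta$ for tangent $\Delta$, so $\|D\phi(w)\Delta\|\le C|\Delta|$.

\begin{proposition}\label{prop:stab}
For regular neurons, $|J_{s',s}|\le B\sqrt d$. For every $h\in L^2([0,s_1];\CH)$,
\[
\|h\|_{L^2}\le B^2d^{-1/2}\,\|h+\CK h\|_{L^2}.
\]
\end{proposition}

The proof occupies the rest of this appendix. The neurons that stay near the equator, and those that have arrived, respond in a dissipative way. We treat the response of the neurons in transit as a source, whose size is governed by the flux $\kappa$.

\subsection{Bounds for the Jacobians}
Fix $\varepsilon_0=1/(10b)$. Call a regular neuron \emph{slow} if $\theta_0\le(1-\varepsilon_0)\theta_*$, and \emph{fast} otherwise.

By Lemmas \ref{lem:clock} and \ref{lem:flux}(i), the neuron started at $(1-\varepsilon_0)\theta_*$ always has $G(\theta_s)\ge cS$. So slow neurons stay in $[-\theta^{\rm act},C\theta_*]$. Let $s\ge s_0$. For $|\theta|\le C\theta_*$, \eqref{eq:crude} gives $|\nabla^2V_s|\le C/S$. On $[-\theta^{\rm act},-\theta_*]$, \eqref{eq:force} gives $V_s''<0$ and $|V_s'\tan\theta|\le C(\theta^{\rm act})^\ell\le1/S$. The interval $[0,s_0]$ changes Jacobians by a factor $1+o(1)$, by \eqref{eq:layer}. Hence, for slow neurons,
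\begin{equation}\label{eq:slow}
\nabla^2V_s(w_s)\preceq C/S\quad(s\ge s_0),\qquad|J_{s',s}|\le C\quad(0\le s'\le s).
\end{equation}
For fast neurons, Lemma \ref{lem:clock} and \eqref{eq:concave} give
\begin{equation}\label{eq:fast}
|J_{s',s}|\le C\omega_s\theta_{s'}^{1-\ell}\quad(s'\le s\wedge s_a),\qquad|J_{s',s}|\le e^{-c_0(s-s')}\quad(s_a\le s'\le s).
\end{equation}
Since $\theta_*^{1-\ell}=o(B\sqrt d)$, the first claim of the proposition follows.

By \eqref{eq:mills}, $B\,\P(\text{fast})\le d^{1/4}$. Also $d^{1/4}(\theta^{\rm act})^{\ell-1}\le1/S$. Together with Lemma \ref{lem:flux}(iii), this gives
\begin{equation}\label{eq:fastmass}
B\,\E[\omega_s;\text{fast}]\le C\kappa(s).
\end{equation}
Since $\kappa\theta_*^{1-\ell}\le C\sqrt{dL}\le B$, we obtain
\begin{equation}\label{eq:avgJ}
B\,\E[|J_{s',s}|;\text{regular}]\le CB .
\end{equation}

\subsection{The energy estimate}
Put $F=h+\CK h$. On $[0,s_0]$, the energy $\mathcal E=B\,\E[|\Delta_s|^2;\text{regular}]$ satisfies
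\[
\tfrac12\dot{\mathcal E}\le\psi\,\mathcal E+\ip{(\CK h)_s,h_s},\qquad\psi=C(1+Y)(\theta^{\rm act})^{\ell-2}.
\]
So $\int_0^{s_0}e^{-2\int_0^s\psi}\ip{(\CK h)_s,h_s}\,ds\ge0$. By \eqref{eq:layer}, this implies $\|h\|_{L^2(0,s_0)}\le2\|F\|_{L^2}$. By \eqref{eq:avgJ},
\[
\|\CK(h\mathbf 1_{[0,s_0]})\|_{L^2}\le CB\sqrt{s_0s_1}\,\|F\|_{L^2}\le CBSd^{-1/2}\|F\|_{L^2}.
\]
Since $S\le Bd^{-c}$, it is enough to prove that
\begin{equation}\label{eq:goal}
\|h\|_{L^2}\le d^{o(1)}\|F\|_{L^2}\qquad\text{when }h=0\text{ on }[0,s_0].
\end{equation}
We assume from now on that $h$ vanishes on $[0,s_0]$.

For a fast neuron write $\Delta=\Delta^{\rm tr}+\Delta^{\rm arr}$, where the two terms are the parts of the integral in \eqref{eq:K} over $s'\le s_a$ and $s'>s_a$. Accordingly, $\CK h=K^{\rm slow}+K^{\rm tr}+K^{\rm arr}$. For a large constant $\Lambda$, define
\[
\mathsf w(s)=\frac1{\kappa(s)}\exp\Big(-\Lambda\int_0^s\kappa\Big),\qquad\wn h=\|\mathsf wh\|_{L^2}.
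\]
The constants below do not depend on $\Lambda$. Since $\mathsf w$ is nonincreasing, convolution with a kernel $k$ on the half line has norm at most $\|k\|_{L^1}$ for $\wn\cdot$.

Now let $\mathcal E=B\,\E[|\Delta_s|^2;\text{slow}]+B\,\E[|\Delta_s^{\rm arr}|^2;\text{fast}]$. By \eqref{eq:slow} and \eqref{eq:concave},
\[
\tfrac12e^{2Cs/S}\frac d{ds}\big(e^{-2Cs/S}\mathcal E\big)\le\ip{K_s^{\rm slow}+K_s^{\rm arr},h_s}.
\]
As $\kappa\ge1/S$, the function $\mathsf w^2e^{2Cs/S}$ is nonincreasing for $\Lambda\ge C$. Multiplying by $\mathsf w^2$ and integrating by parts gives $\int\mathsf w^2\ip{K^{\rm slow}+K^{\rm arr},h}\ge0$. Hence $\wn h\le\wn{F-K^{\rm tr}}$. Moreover $\wn{K^{\rm arr}}\le C\wn h$, by \eqref{eq:fast} and $M\le1$. Using $K^{\rm slow}=F-h-K^{\rm tr}-K^{\rm arr}$, we conclude that
\begin{equation}\label{eq:energy}
\wn h+\wn{K^{\rm slow}}\le C\big(\wn F+\wn{K^{\rm tr}}\big).
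\end{equation}

\subsection{The low degrees}
Near the equator, a low-degree perturbation exerts a much larger force than a high-degree one of the same norm. We show that the bulk keeps its time integral small. Define
\[
I(s)=\int_0^s\|h_{s'}\|\,ds',\qquad X_j(s)=\int_0^s\Pi_jh_{s'}\,ds',\qquad Z(s)=\sum_{j<\ell}d^{(\ell-j)/2}\|X_j(s)\| .
\]
Along a trajectory,
\[
\partial_{s'}\big(J_{s',s}\nabla X_j\big)=J_{s',s}\big(\nabla\Pi_jh-\nabla^2V\,\nabla X_j+\nabla^2X_j\,\nabla V\big).
\]
Let $\|\cdot\|_v$ be the $L^2$ norm over $v$ at fixed $\theta_0$. We integrate this identity, and apply Lemma \ref{lem:lat} and \eqref{eq:crude}. For $s_0\le\bar s\le s$ we get
\begin{equation}\label{eq:parts}
\int_0^{\bar s}J_{s',s}\nabla h_{s'}(w_{s'})\,ds'=\sum_{j<\ell}J_{\bar s,s}\nabla X_j(\bar s)(w_{\bar s})+\mathrm{Err},
\end{equation}
\begin{equation}\label{eq:err}
\|\mathrm{Err}\|_v\le C\int_{s_0}^{\bar s}|J_{s',s}|\,[\theta_{s'}]^{\ell-1}\Big(\|h_{s'}\|+\frac{[\theta_{s'}]^{\ell-2}}{d[\theta_{s'}]^2}Z(s')\Big)ds'.
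\end{equation}
The sum in \eqref{eq:parts} has $\|\cdot\|_v$ norm at most $C|J_{\bar s,s}|[\theta_{\bar s}]^{\ell-1}Z(\bar s)$.

Apply this to slow neurons with $\bar s=s$. By \eqref{eq:slow}, Lemma \ref{lem:bulk} and $d^{1-\ell/2}\le C/S$,
\[
\E[|\mathrm{Err}|^2;\text{slow}]^{1/2}\le Cd^{(1-\ell)/2}\Big(I(s)+\frac1S\int_0^sZ\Big).
\]
For $i<\ell$ with $X_i(s)\ne0$, pair $K_s^{\rm slow}$ with $X_i(s)/\|X_i(s)\|$. Lemmas \ref{lem:lat} and \ref{lem:bulk}, together with \eqref{eq:green}, give
\[
B\lambda_i\|X_i(s)\|\le\|K_s^{\rm slow}\|+Bd^{1-(i+\ell)/2}\Big(o(1)Z(s)+CI(s)+\frac CS\int_0^sZ\Big).
\]
Divide by $Bd^{1-(i+\ell)/2}$, sum over $i$, and use \eqref{eq:scales}. This yields
\[
Z(s)\le CI(s)+Sd^{-\delta}\|K_s^{\rm slow}\|+\frac CS\int_0^sZ .
\]
By Gr\"onwall's inequality, $Z\le CI+Z^\circ$, where $Z^\circ(s)=Sd^{-\delta}\|K_s^{\rm slow}\|+Cd^{-\delta}\int_0^s\|K^{\rm slow}\|$. Thus
\begin{equation}\label{eq:Z}
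Z\le CI+Z^\circ,\qquad\wn{Z^\circ}\le CSd^{-\delta}\wn{K^{\rm slow}} .
\end{equation}

\subsection{The neurons in transit}
Apply \eqref{eq:parts} to a fast neuron with $\bar s=s\wedge s_a$. On $[s_0,\bar s]$ we have $d[\theta_{s'}]^2\ge cL$ and $\dot\theta\ge c\theta^{\ell-1}$. The second inequality implies $\theta_{s'}^{\ell-2}\le C/(1+\bar s-s')$. The kernel $k(s)=\mathbf 1_{[0,2S]}(s)/(L(1+s))$ has $\|k\|_{L^1}\le C$. By \eqref{eq:fast}, \eqref{eq:err}, \eqref{eq:Z} and the monotonicity of $I$,
\[
\|\Delta_s^{\rm tr}\|_v\le C\omega_s\big(I(s)+Z(\bar s)+(k*Z)(\bar s)\big)\le C\omega_s\big(I(s)+\widetilde Z(\bar s)\big),\qquad\widetilde Z=Z^\circ+k*Z^\circ .
\]
We average over fast neurons, using \eqref{eq:fastmass} and the bound on the density of $s_a$. This gives
\[
\|K_s^{\rm tr}\|\le C\kappa(s)\Big(I(s)+\widetilde Z(s)+\int_0^se^{-c_0(s-s')}\widetilde Z(s')\,ds'\Big).
\]
Since $\kappa\le CL/S$, the last two terms contribute at most $CLd^{-\delta}\wn{K^{\rm slow}}$ to $\wn{K^{\rm tr}}$. For the first term,
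\[
\mathsf w(s)\kappa(s)I(s)=\int_0^s\kappa(s')e^{-\Lambda\int_{s'}^s\kappa}\;\mathsf w(s')\|h_{s'}\|\,ds'.
\]
The kernel $\kappa(s')e^{-\Lambda\int_{s'}^s\kappa}$ has integral at most $1/\Lambda$ in $s'$. It also has integral at most $1/\Lambda$ in $s$, because $\kappa$ is nondecreasing. Schur's test gives $\wn{\kappa I}\le\wn h/\Lambda$. Therefore
\[
\wn{K^{\rm tr}}\le\frac C\Lambda\wn h+o(1)\wn{K^{\rm slow}} .
\]
For $\Lambda$ large, this and \eqref{eq:energy} yield $\wn h\le C\wn F$. By Lemmas \ref{lem:flux} and \ref{lem:close}, $\mathsf w(0)/\mathsf w(s_1)\le CLe^{o(L)}=d^{o(1)}$. This proves \eqref{eq:goal} and Proposition \ref{prop:stab}.\qed

\section{Proof of Theorem \ref{thm:sgd}: Stochastic Gradient Descent}\label{A:sgd}

One step of \eqref{eq:sgd} corresponds to an increment $\epsilon=1/(BN)$ of $s$. Write $W^i(s)=W^i_{\lfloor s/\epsilon\rfloor}$ and
\[
V_s^N=\phi(u)-\frac BN\sum_{i=1}^N\phi(W^i(s)),
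\]
so that $R^N(Bs)=\|V_s^N\|^2$. Let $w_s^i$ be the trajectory of the deterministic field $\nabla V$ started at $W_0^i$. These trajectories are independent. Put
\[
\mathfrak n=B^2N^{-1/2}\le B^{-18}.
\]
We use repeatedly that $s_1$ and $\sqrt d$ are at most $Bd^{-c}$.

\subsection{Bounds for the sampling errors}
The following statements hold with probability tending to one.

\emph{(a) All $N$ neurons are regular.} This is a union bound.

\emph{(b) The error $F_s^0=B\,\E\phi(w_s)-\frac BN\sum_i\phi(w_s^i)$ satisfies $\sup_{s\le s_1}\|F_s^0\|\le\mathfrak n$.} By independence, $F_0^0$ and $\dot F_s^0$ have mean norm at most $CBN^{-1/2}$. So the mean of the supremum is at most $C(1+s_1)BN^{-1/2}=o(\mathfrak n)$.

\emph{(c) Let $\CK^N$ be defined as in \eqref{eq:K}, with the expectation replaced by the average over the $w^i$. Then $\|h\|_{L^2}\le2B^2d^{-1/2}\|h+\CK^Nh\|_{L^2}$ for all $h$.} The integral kernel of $\CK^N$ is the average of $N$ independent copies of $B\,D\phi(w_s)J_{s',s}D\phi(w_{s'})^*\mathbf 1_{\rm regular}$. This operator has rank at most $d$ and norm at most $CB^2\sqrt d$. So the mean squared Hilbert--Schmidt norm of $\CK^N-\CK$ is at most $Cs_1^2B^4d^2/N\le B^{-30}$. The claim follows from Markov's inequality and Proposition \ref{prop:stab}.

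The same bound holds on every interval $[0,\bar s]$ with $\bar s\le s_1$. To see this, extend $h+\CK^Nh$ by zero and solve the Volterra equation on $[0,s_1]$.

\emph{(d) We have $W^i(s)=W_0^i+\int_0^s\nabla V_{s'}^N(W^i(s'))\,ds'+\CM_s^i$, with $\max_i\sup_{s\le s_1}|\CM_s^i|\le\mathfrak n$.} The increment $\widetilde W_{k+1}^i-W_k^i$ is orthogonal to $W_k^i$, has conditional mean $\epsilon\nabla V_{k\epsilon}^N(W_k^i)$, and has norm at most $C|x_k|/N$. There are at most $B^2N$ steps. By Burkholder's inequality in Hilbert space, the supremum of the martingale part has $L^n$ norm at most $C_nB\sqrt{d/N}\le C_nd^{-c}\mathfrak n$ for every $n\ge2$. Markov's inequality with $n$ large allows a union bound over $i$. Normalization changes each step by at most $C|x_k|^2/N^2$. The sum of these bounds has mean at most $CB^2d/N=o(\mathfrak n)$. Rounding of time contributes $O(1/N)$.

\subsection{Comparison with the deterministic flow}
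We work on the event that (a)--(d) hold. Put
\[
h=V^N-V,\qquad\Delta_s^i=W^i(s)-w_s^i,\qquad\Xi_s^i=P_{w_s^i}(\Delta_s^i-\CM_s^i),\qquad\mathfrak d=B^8\mathfrak n .
\]
Note that $B\mathfrak d^2\le\mathfrak n$. Let $\bar s$ be the infimum of the times at which $\max_i|\Delta_s^i|>\mathfrak d$, or $s_1$ if there is no such time. By (d), jumps are at most $2\mathfrak n$. So on $[0,\bar s]$ we have $|\Delta^i|\le2\mathfrak d$ and, by (b), $\|h\|\le CB\mathfrak d$. Since $w^i\cdot\Delta^i=-|\Delta^i|^2/2$, we also have $\Delta^i=\Xi^i+O(\mathfrak n)$.

The path $\Delta^i-\CM^i$ is absolutely continuous, with derivative $\nabla V^N(W^i)-\nabla V(w^i)$. Taylor's formula gives
\[
P_{w^i}\dot\Xi^i=\nabla^2V(w^i)\Xi^i+\nabla h(w^i)+O\big(|\Delta^i|^2+\|h\||\Delta^i|+|\CM^i|\big).
\]
The remainder includes the term $-\dot w^i\,(w^i\cdot(\Delta^i-\CM^i))$ that comes from differentiating the projection. It is $O(\mathfrak n)$. By Duhamel's formula and $s_1|J|\le B^3$,
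\begin{equation}\label{eq:duh}
\Delta_s^i=\int_0^sJ_{s',s}^i\nabla h_{s'}(w_{s'}^i)\,ds'+O(B^3\mathfrak n).
\end{equation}
On the other hand,
\[
h_s=F_s^0-\frac BN\sum_iD\phi(w_s^i)P_{w_s^i}\Delta_s^i+O(B\mathfrak d^2).
\]
Substituting \eqref{eq:duh} shows that $\|h_s+(\CK^Nh)_s\|\le CB^4\mathfrak n$ on $[0,\bar s]$. By (c), $\int_0^{\bar s}\|h\|\le Cs_1B^6d^{-1/2}\mathfrak n$. Inserting this into \eqref{eq:duh}, with $|J|\le B\sqrt d$, gives
\[
\max_i\sup_{s\le\bar s}|\Delta_s^i|\le Cs_1B^7\mathfrak n=o(\mathfrak d).
\]
By right continuity, $\bar s=s_1$. Hence, with probability tending to one,
\begin{equation}\label{eq:coupling}
\max_i\sup_{s\le s_1}|W^i(s)-w_s^i|\le B^{-10},\qquad\sup_{s\le s_1}\|V_s^N-V_s\|\le CB^{-9}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sgd}}
On $[0,Bs_1]$, the learning curve follows from \eqref{eq:coupling} and Theorem \ref{thm:flow}. For later times we use that SGD is a descent method up to a small error. We always have $\|V^N\|\le CB$, and a step moves each weight by at most $C|x_k|/N$. Conditionally on the past, Taylor's formula gives
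\[
\E_{x_k}\|V_{(k+1)\epsilon}^N\|^2\le\|V_{k\epsilon}^N\|^2-\frac{2B\epsilon}N\sum_i|\nabla V_{k\epsilon}^N(W_k^i)|^2+\frac{CB^2d}{N^2}.
\]
So $\|V_{k\epsilon}^N\|^2+CB^2d(N^{3/2}-k)/N^2$ is a nonnegative supermartingale for $k\le N^{3/2}$, and the added term is $o(1)$. By \eqref{eq:curve} and \eqref{eq:coupling}, $R^N(Bs_1)\le q(1)\eta^2+o(1)$ with probability tending to one. The maximal inequality gives
\[
\P\Big(\sup_{Bs_1\le t\le\sqrt N}R^N(t)>\eta\Big)\le q(1)\eta+o(1).
\]
On the same interval $\varrho^2R^{\rm ker}\le q(1)\eta^2+o(1)$. Letting $\eta\to0$ proves the first assertion.

Now let $t=Bs\le T(1+K/L)$. Then $\varrho(t)$ is bounded away from zero, so \eqref{eq:rrho} shows that $s\le s_1$ when $\eta$ is small. Fix $\vartheta\in(0,\pi/2)$. Regular neurons with $\theta_s$ between $\vartheta$ and $\theta^{\rm arr}$ are active and have $\omega_s\ge c_\vartheta$. By Lemma \ref{lem:flux},
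\[
B\,\P(\theta_s\ge\vartheta)=M(s)+o(1).
\]
This is the mean of $N^{-\gamma}\#\{i:u\cdot w_s^i\ge\sin\vartheta\}$, whose variance is $O(N^{-\gamma})$. Apply this to one angle on each side of $\arcsin m$, use \eqref{eq:coupling} and \eqref{eq:rrho}, and let $\eta\to0$. This proves the assertion on the number of aligned neurons.

Finally, \eqref{eq:V} gives $\frac d{ds}\|V_s\|^2=-2B\,\E|\dot w_s|^2$. Hence $\E|w_s-w_0|^2\le s\,q(1)/(2B)\to0$. The last assertion follows from Markov's inequality and \eqref{eq:coupling}.\qed

\end{document}
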